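# Threshold Analysis of Tensor-Train Cross Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

Cross approximation builds a tensor train of order $N$ from a few entries by inverting $N-1$ small intersection matrices, whose small singular values are truncated for stability. The known guarantees for this formula raise an amplification factor to a power proportional to $\log_2N$, which might be an artifact of their proofs. We show that it is not, and we determine the exact power. Let $a$ measure the quality of the interpolation sets and $\epsilon$ the model and measurement error. With the best thresholds, even ones chosen knowing the whole tensor, the worst-case error is $a^{\lceil\log_2N\rceil+1}\epsilon$, up to factors depending only on the order and the rank. With one common threshold it is $a^N\epsilon$, and we find the exponent for every intermediate number of thresholds. The lower bounds need only a rank logarithmic in $a$. They extend to all monotone spectral filters and, in the entrywise norm, to maximum-volume interpolation sets. Finally, we show that the samples are not at fault: matrix-valued thresholds, computed from the same entries by a Riccati recursion, give error $O(\sqrt r\,Na^2\epsilon)$ at rank $r$. No method has a better dependence on $N$, $a$ or $\epsilon$.

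## 1 Introduction

The tensor train (TT) decomposition [1], known in physics as the matrix product state, stores a tensor of order $N$ with a number of parameters linear in $N$. Often the tensor is too large to read and only selected entries can be evaluated. TT cross approximation [2] is designed for this situation, and its applications include quantum state tomography [6], where the entries are also noisy.

The cross formula multiplies $N$ sampled subtensors and $N-1$ inverses of sampled matrices, so errors can compound. Savostyanov [3] controlled them entrywise, for maximum-volume interpolation sets and sufficiently small errors, by recursing on a balanced dimension tree. Osinsky [4] used truncated pseudo-inverses to obtain an entrywise factor that depends only on the rank and the order. Qin, Lidiak, Gong, Tang, Wakin and Zhu [5] proved Frobenius bounds for arbitrary interpolation sets and noisy entries. All three bounds contain a factor raised to a power of about $\log_2N$.

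Growth linear in $N$ is known when the errors are small compared with the least singular value being inverted ([3, Theorem 3], and [8] for a related reconstruction). That assumption fails when the singular values decay down to the noise level, which is the case truncation is meant for. The recent oversampled method of Hayes, Qiu and Shi has an a priori bound exponential in $N$ [7, Theorem 3.1].

The thresholds themselves have received little attention. The proofs in [5] use a different threshold on each level of the tree, whereas the experiments there use a single one. This suggests the following question.

> **Question:** How accurate is TT cross approximation with the best choice of thresholds, and how many different thresholds does it need?

We give an exact answer for the exponent. With $m$ different thresholds, the error is amplified

$$
h(N,m)=\min\Big\{\sum_{j=1}^m(b_j-1)\ :\ b_j\in\{1,2,\dots\},\ \ b_1\cdots b_m\ge N\Big\}\tag{1}
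$$

times in the worst case (Theorems 2–4). This number is $N-1$ for $m=1$, about $2\sqrt N$ for $m=2$, and never less than $\lceil\log_2N\rceil$. To our knowledge, no lower bound valid for all thresholds was known. We then show that matrix-valued thresholds remove the repeated amplification (Theorems 5 and 6).

Section 2 analyzes one truncation step for matrices. Section 3 states the results for tensors, Section 4 gives examples, and Section 5 lists open problems. The proofs for Section 3 are in the appendices.

**Notation:** Tensors are calligraphic, and submatrices are indexed as in Matlab. We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_{\max}$ for the spectral, Frobenius and entrywise maximum norms, $\mathrm{Id}$ for the identity, and $[d]=\{1,\dots,d\}$. The matrix $U_\tau$ is $U$ with its singular values below $\tau$ set to zero, and $U_\tau^\dagger$ is its pseudo-inverse.

## 2 Thresholded Cross Approximation for Matrices

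Truncated pseudo-inverses in matrix cross approximation go back to [9]; see [10, 11] for perturbation and stability analyses. We need a version in which the sampled rows and columns are themselves approximations.

Let $X=Z+F$, where $\|F\|_F\le\epsilon$ and $Z\neq0$ has rank at most $r$ and compact SVD $W\Sigma V^\top$. Suppose $W(I,:)$ and $V(J,:)$ have full column rank and pseudo-inverses of norm at most $a$. Then $a\ge1$. Put

$$
U=X(I,J),\qquad A=W\,W(I,:)^\dagger,\qquad B=\big(V\,V(J,:)^\dagger\big)^\top .
$$

The map $\Pi:x\mapsto Ax(I)$ is a nonzero projector that fixes the columns of $Z$. Every nonzero projector satisfies $\|\mathrm{Id}-\Pi\|\le\|\Pi\|$ [12]. Applying this on both sides gives

$$
\|A\|,\|B\|\le a,\quad \|A\|_F\le\sqrt r\,a,\quad \|X-AX(I,:)\|_F\le a\epsilon,\quad \|X-X(:,J)B\|_F\le a\epsilon .\tag{2}
$$

**Theorem 1.** *Let $I'$ and $J'$ be any sets of rows and columns. Suppose $e_2\le e_1$ and*

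$$
\|\widehat C-X(I',J)\|_F+a\epsilon\le e_1,\qquad \|\widehat R-X(I,J')\|_F+a\epsilon\le e_2 .
$$

*Then, with $\tau=e_2/a$,*

$$
\|\widehat C\,U_\tau^\dagger\widehat R-X(I',J')\|_F+a\epsilon\le(7+\sqrt r)\,a\,e_1 .
$$

**Proof.** Let $A'=A(I',:)$ and $B'=B(:,J')$. By (2), $\widehat C=A'U+D_1$ and $\widehat R=UB'+D_2$ with $\|D_i\|_F\le e_i$. Hence

$$
\begin{aligned}
\widehat CU_\tau^\dagger\widehat R-X(I',J')={}&\big(A'UB'-X(I',J')\big)-A'(U-U_\tau)B'\\
&+A'UU_\tau^\dagger D_2+D_1U_\tau^\dagger UB'+D_1U_\tau^\dagger D_2 .
\end{aligned}\tag{3}
$$

The first term has norm at most $(1+a^2)\epsilon$, because $AZ(I,J)B=Z$. Since $U$ is within $\epsilon$ of rank $r$, the second has norm at most $a^2(\sqrt r\,\tau+\epsilon)$. The last three have norms at most $ae_2$, $ae_1$ and $e_1e_2/\tau=ae_1$. Add $a\epsilon$ and use $a\epsilon\le e_2\le e_1$. ∎

## 3 Thresholded Cross Approximation for Tensor Train Decomposition

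### 3.1 Setting

Let $\mathcal T\in\mathbb R^{d_1\times\dots\times d_N}$. For each *cut* $k\in[N-1]$, the unfolding $T^{\langle k\rangle}$ has rows indexed by $(i_1,\dots,i_k)$ and columns by $(i_{k+1},\dots,i_N)$. The ranks of the unfoldings are the TT ranks. Choose sets $I^{\le k}$ of rows and $I^{>k}$ of columns, and let $I^{\le0}$ and $I^{>N}$ consist of the empty multi-index. From a noisy tensor $\widetilde{\mathcal T}=\mathcal T+\mathcal E$ we observe

$$
Y_k(i)=\widetilde T(I^{\le k-1},i,I^{>k}),\qquad U_k=\widetilde T(I^{\le k},I^{>k}).
$$

All our approximations have the form

$$
\widehat{\mathcal T}(i_1,\dots,i_N)=Y_1(i_1)\,K_1\,Y_2(i_2)\,K_2\cdots K_{N-1}\,Y_N(i_N).\tag{4}
$$

The cross approximation with thresholds $\tau_k\ge0$ takes $K_k=[U_k]_{\tau_k}^\dagger$.

We adopt the hypotheses of [5]. An **$(r,a,\epsilon)$-instance**, with $\epsilon>0$, consists of $\mathcal T$, $\mathcal E$ and interpolation sets with the following property. For each $k$ there is a best rank-$r_k$ approximation $T_{r_k}^{\langle k\rangle}=W_{(k)}\Sigma_{(k)}V_{(k)}^\top$, with $1\le r_k\le r$, such that

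- $\|T^{\langle k\rangle}-T_{r_k}^{\langle k\rangle}\|_F+\|\mathcal E\|_F\le\epsilon$;
- $W_{(k)}(I^{\le k},:)$ and $V_{(k)}(I^{>k},:)$ have full column rank and pseudo-inverses of norm at most $a$.

The sets need not be nested and may have more than $r$ elements. With $c=\max_k\|U_k^\dagger\|$ and $\mathcal E=0$, the guarantee of [5, Theorem 3] for suitable thresholds is

$$
\|\mathcal T-\widehat{\mathcal T}\|_F\lesssim\big(a^2r+a^2cr\epsilon+a^2c^2\epsilon^2\big)^{\lceil\log_2N\rceil-1}\big(a^2\epsilon+a^2c\epsilon^2+a^2c^2\epsilon^3\big),\tag{5}
$$

and [5, Theorem 4] is its noisy counterpart.

### 3.2 Error Analysis with Scalar Thresholds

The function in (1) satisfies

$$
m(N^{1/m}-1)\le h(N,m)\le m(\lceil N^{1/m}\rceil-1).
$$

Since $b\le2^{b-1}$, we also have $h(N,m)\ge\lceil\log_2N\rceil$, with equality once $m\ge\lceil\log_2N\rceil$.

**Theorem 2.** *For every $m\ge1$ there are thresholds, taking at most $m$ values and depending only on $N,m,r,a,\epsilon$, such that every $(r,a,\epsilon)$-instance satisfies*

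$$
\|\mathcal T-\widehat{\mathcal T}\|_F\le(7+\sqrt r)^{h(N,m)}\,a^{h(N,m)+1}\,\epsilon .
$$

The proof, in Appendix A, is the dimension-tree recursion of [3, 4, 5] with mixed arities. With no restriction on $m$, it removes $c$ from (5) and lowers the exponent of $a$ from $2\lceil\log_2N\rceil$ to $\lceil\log_2N\rceil+1$.

Our main result shows that this exponent is optimal, and that smoother regularization cannot lower it. A *filter* is a nondecreasing function $\phi:(0,\infty)\to[0,1]$. If $U_k=\sum_j\sigma_ju_jv_j^\top$ is a compact SVD, the filter $\phi_k$ gives $K_k=\sum_j\phi_k(\sigma_j)\sigma_j^{-1}v_ju_j^\top$. Thresholding is the filter $\mathbf 1\{\sigma\ge\tau\}$, and Tikhonov regularization is $\sigma^2/(\sigma^2+\tau^2)$.

**Theorem 3.** *Let $N\ge2$, let $r\ge4$ be even, let $\epsilon>0$, and let $a\ge\rho:=25r\sqrt N$. There is an $(r,a,\epsilon)$-instance such that, for every $m$ and all thresholds taking at most $m$ values,*

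$$
\|\mathcal T-\widehat{\mathcal T}\|_F\ \ge\ \min\big\{2^{r/2},\ (a/\rho)^{h(N,m)+1}\big\}\,\epsilon .\tag{6}
$$

*With $\rho:=20r^2N^{3/2}$, the statement holds for all sequences of filters with at most $m$ different members.*

The proof is in Appendix B. The tensor has size $(r+1)\times2\times\dots\times2\times(r+1)$ and TT ranks exactly $r$. Its interpolation sets are nested and have $r$ elements, $c\epsilon=1/5$, and only one entry is corrupted. The same data also form an instance with exact measurements. One instance defeats all thresholds, so knowing $\mathcal T$ does not help in choosing them.

Three choices of parameters are of interest.

1. **The exponent is exact.** Fix $N$ and $m$, write $h=h(N,m)$, and take $r=2\lceil(h+1)\log_2a\rceil$. As $a\to\infty$, both Theorems 2 and 3 give $a^{h+1}\epsilon$ up to powers of $\log a$.
2. **No thresholds give a polynomial bound.** For $N\ge3$, take $r=2\lceil\log_2N\rceil^2$ and $a=N\rho$. The error is at least $N^{\log_2N}\epsilon$, which exceeds every polynomial in $N$, $r$ and $a$.
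3. **A common threshold can fail exponentially.** For $m=1$, $r=2N$ and $a=2\rho$, the error is at least $2^N\epsilon$. Thus (5) does not extend to the single threshold used in the experiments of [5].

### 3.3 Error Analysis with Maximum-Volume Interpolation Sets

The standard criterion for choosing the sets is that $U_k$ have maximum volume, that is, the largest absolute determinant among submatrices of its size. This criterion does not prevent the amplification. The same exponent governs the entrywise error, with $r$ in place of $a$.

**Theorem 4.** *Consider the setting in which $\mathcal T$ has TT ranks at most $r$, $\|\mathcal E\|_{\max}\le\xi$ with $\xi>0$, and each $U_k$ is a nonsingular $r\times r$ submatrix of maximum volume in $\widetilde T^{\langle k\rangle}$.*

*(i) There are thresholds taking at most $m$ values such that*

$$
\|\widetilde{\mathcal T}-\widehat{\mathcal T}\|_{\max}\le(5r)^{h(N,m)+1}\xi .
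$$

*(ii) Let $S\ge2$ be an integer and let $r\ge40S^2$ be a multiple of $2S$. There is an example, with unique maximum-volume sets, in which for every $m$ and all thresholds taking at most $m$ values,*

$$
\|\widetilde{\mathcal T}-\widehat{\mathcal T}\|_{\max}\ge\min\Big\{2^S,\ \Big(\frac r{40S^2}\Big)^{h(N,m)+1}\Big\}\,\xi .
$$

The proof is in Appendix C. For unrestricted $m$, part (i) is essentially Osinsky's theorem [4]. For fixed $N$ and $m$, take $S=\lceil(h+1)\log_2Q\rceil$ and $r=2SQ$ with $Q\to\infty$. Part (ii) then gives $r^{h+1-o(1)}\xi$, so the exponent in part (i) is optimal.

### 3.4 Error Analysis with Matrix Thresholds

A filter treats a direction according to its singular value alone, regardless of how much the neighboring subtensors amplify it. To account for them, we replace the Tikhonov term $\tau_k^2\,\mathrm{Id}$ by a positive definite matrix $P_k$. Fix $\lambda>0$, set $P_{N-1}=\lambda^2\mathrm{Id}$, and for $k=N-1,\dots,1$ compute

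$$
K_k=U_k^\top\big(U_kU_k^\top+P_k\big)^{-1},\qquad
P_{k-1}=\lambda^2\mathrm{Id}+\sum_{i=1}^{d_k}Y_k(i)\,(\mathrm{Id}-K_kU_k)\,Y_k(i)^\top .\tag{7}
$$

No further entries are read. The cost is $O(Ndr'^3)$ operations, where $d$ is the largest mode size and $r'$ the size of the largest interpolation set.

**Theorem 5.** *For every $(r,a,\epsilon)$-instance and every $\lambda>0$, the approximation given by (4) and (7) satisfies*

$$
\|\mathcal T-\widehat{\mathcal T}\|_F\le Na^2\sqrt{(1+4\epsilon^2/\lambda^2)(4\epsilon^2+r\lambda^2)} .
$$

*In particular, $\lambda=2r^{-1/4}\epsilon$ gives*

$$
\|\mathcal T-\widehat{\mathcal T}\|_F\le2(1+\sqrt r)\,N\,a^2\epsilon .\tag{8}
$$

The proof is in Appendix D. The hypotheses are those of (5), with no smallness condition on $\epsilon$. Misjudging $\lambda$ by some factor increases the bound by at most that factor.

Recursion (7) is the Riccati recursion of linear-quadratic control [14], applied to a least-squares problem that penalizes the partial products in (4). The idea of keeping intermediate coefficients bounded, so that errors do not compound, also appears in work of Liu and Moitra on learning low-rank sequence models [15].

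The dependence of (8) on $N$, $a$ and $\epsilon$ cannot be improved.

**Theorem 6.** *Let $N\ge7$, $a\ge\sqrt{2N}$ and $\epsilon>0$. Every rule that produces $\widehat{\mathcal T}$ from the interpolation sets and the sampled entries has*

$$
\|\mathcal T-\widehat{\mathcal T}\|_F\ge(N-6)\,a^2\epsilon/24
$$

*on some $(3,a,\epsilon)$-instance.*

The proof is in Appendix E.

## 4 Examples

The examples here are exact calculations; we report no simulations.

**The mechanism at rank two.** Let $\Sigma=\operatorname{diag}(1,2)$, $p=(-1,1)^\top$ and $q=(1,2)^\top$, so that $q^\top\Sigma^{-1}p=0$. Suppose every intersection matrix is $\Sigma$, and that along some multi-index the sampled slices are $\alpha q^\top,\alpha pq^\top,\dots,\alpha pq^\top,\alpha p$. The corresponding entry of $\mathcal T$ is zero.

Now measure $\Sigma$ as $\widetilde\Sigma=\operatorname{diag}(5/4,2)$. With a common threshold $\tau$, the entry is reconstructed as $\alpha^N(q^\top\widetilde\Sigma_\tau^\dagger p)^{N-1}$, where

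$$
q^\top\widetilde\Sigma_\tau^\dagger p=\tfrac15\quad(\tau\le\tfrac54),\qquad q^\top\widetilde\Sigma_\tau^\dagger p=1\quad(\tfrac54<\tau\le2).
$$

In the first range the noise destroys the cancellation, and in the second the truncation does. Any larger threshold returns the zero tensor. Theorem 3 uses a copy of this example at every scale.

**The exponents.** The table lists the power of $a$ in each guarantee. The four middle columns are exact by Theorems 2 and 3.

| $N$ | Bound (5) | One threshold | Two | Three | Any number | Matrix thresholds |
|---|---|---|---|---|---|---|
| 16 | 8 | 16 | 7 | 6 | 5 | 2 |
| 64 | 12 | 64 | 15 | 10 | 7 | 2 |
| 4096 | 24 | 4096 | 127 | 46 | 13 | 2 |

## 5 Conclusion and Outlook

The logarithmic exponent in the error bounds for TT cross approximation is a property of the thresholded formula itself. Thresholds arranged along a balanced tree attain the best exponent, and using only a few values raises it by an amount that we have determined exactly. Matrix thresholds give an error linear in the order from the same samples.

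Several questions remain. Our lower bounds let the rank grow logarithmically with $a$, so they do not determine the exponent at a fixed small rank. They concern given interpolation sets, including the maximum-volume ones, and do not exclude better sets for the same tensor. A factor $\sqrt r$ separates Theorems 5 and 6. It would also be useful to test (7) on tomography data, where the noise is random.

## Appendix A. Proof of Theorem 2

Let $b_1,\dots,b_m$ attain the minimum in (1). For $0\le\ell\le m$ set

$$
\theta=(7+\sqrt r)a,\qquad n_\ell=b_1\cdots b_\ell,\qquad g_\ell=a\epsilon\,\theta^{\sum_{j\le\ell}(b_j-1)} .
$$

Let $\ell(k)$ be the largest $\ell$ such that $n_\ell$ divides $k$, and choose $\tau_k=g_{\ell(k)}/a$. Since $k<N\le n_m$, we have $\ell(k)\le m-1$, so at most $m$ values occur.

For an interval $[p,q]$ of modes, let $e[p,q]$ be $a\epsilon$ plus the Frobenius distance between the arrays

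$$
\widetilde T(I^{\le p-1},i_p,\dots,i_q,I^{>q})\qquad\text{and}\qquad Y_p(i_p)K_p\cdots K_{q-1}Y_q(i_q).
$$

For $p\le k<q$, apply Theorem 1 with $X=\widetilde T^{\langle k\rangle}$, $Z=T^{\langle k\rangle}_{r_k}$ and

$$
I'=I^{\le p-1}\times[d_p]\times\dots\times[d_k],\qquad J'=[d_{k+1}]\times\dots\times[d_q]\times I^{>q}.
$$

It gives

$$
e[p,k]\le e_1\ \text{ and }\ e[k+1,q]\le a\tau_k\le e_1\quad\Longrightarrow\quad e[p,q]\le\theta e_1 .\tag{9}
$$

The cuts divisible by $n_\ell$ split the modes into intervals, which we call $\ell$-blocks. We claim that $e\le g_\ell$ on every $\ell$-block. A $0$-block is a single mode and has $e=a\epsilon=g_0$.

An $(\ell+1)$-block consists of at most $b_{\ell+1}$ consecutive $\ell$-blocks, separated by cuts with $a\tau_k=g_\ell$. Attach these blocks one at a time from left to right. By (9), each attachment multiplies the bound by $\theta$, so $e\le\theta^{b_{\ell+1}-1}g_\ell=g_{\ell+1}$.

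The only $m$-block is $[1,N]$. Since $\|\mathcal E\|_F\le a\epsilon$, we get $\|\mathcal T-\widehat{\mathcal T}\|_F\le e[1,N]\le g_m$. ∎

## Appendix B. Proof of Theorem 3

### B.1 Overview of the Analysis

We construct a tensor with one cancellation at each scale $2^s$. A threshold destroys the cancellation at its own scale, and the noise destroys the lowest one. Each entry of $\widehat{\mathcal T}$ that we examine corresponds to a partition of the cuts into intervals, and each interval contributes one amplification factor.

There is also a factor depending on the largest scale destroyed in each interval. It is at least $1$ if these scales form a *valley*, meaning a sequence that is first nonincreasing and then nondecreasing. The following lemma supplies a long valley by descending the Cartesian tree [16] of the scales.

**Lemma 1.** *If $t_1,\dots,t_{N-1}$ take at most $m$ values, then $[N-1]$ can be partitioned into at least $h(N,m)$ consecutive intervals whose maxima of $t$ form a valley.*

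**Proof.** We use induction on $m$. For $N=1$ the empty partition works, and we set $h(1,0)=0$.

Let $N\ge2$, and let the largest value $t^*$ occur at $b-1$ cuts. These cuts split the $N$ modes into $b$ groups, one of which has $N'\ge N/b$ modes. The $N'-1$ cuts inside this group carry at most $m-1$ values. Partition them by induction.

The cuts to the left of the group, if there are any, end with a cut of value $t^*$. Split them after each cut of that value. Likewise, split the cuts to the right of the group before each cut of value $t^*$.

This adds $b-1$ intervals with maximum $t^*$ at the two ends, so the maxima still form a valley. The number of intervals is at least $b-1+h(N',m-1)$, which is at least $h(N,m)$ because $bN'\ge N$. ∎

### B.2 Main Proofs

By scaling we may take $\epsilon=1/4$. Put $S=r/2$ and $\alpha=a/(5r\sqrt N)\ge1$.

**The tensor.** Index $\mathbb R^r$ by $\Omega=\{0,\dots,S-1\}\times\{-,+\}$. Let $\Sigma$ be diagonal, with entry $2^s$ at $(s,-)$ and $2^{s+1}$ at $(s,+)$. Define

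$$
p_s=e_{s,+}-e_{s,-},\qquad q_s=2e_{s,+}+e_{s,-},
$$

so that $q_s^\top\Sigma^{-1}p_t=0$ for all $s,t$. Set

$$
x=\alpha\sum_s2^sq_s,\qquad y=\alpha\sum_s2^sp_s,\qquad M=\alpha\sum_{s,t}2^{\min(s,t)}p_sq_t^\top .
$$

The first and last indices range over $\Omega\cup\{*\}$, and the others over $\{0,*\}$. Let

$$
\mathcal T(i_1,\dots,i_N)=G_1(i_1)\Sigma^{-1}G_2(i_2)\Sigma^{-1}\cdots\Sigma^{-1}G_N(i_N),
$$

where, for $\omega\in\Omega$ and $1<k<N$,

$$
\begin{aligned}
G_1(\omega)&=e_\omega^\top\Sigma, & G_k(0)&=\Sigma, & G_N(\omega)&=\Sigma e_\omega,\\
G_1(*)&=x^\top, & G_k(*)&=M, & G_N(*)&=y .
\end{aligned}
$$

Every product containing two stars vanishes. Choose

$$
I^{\le k}=\{(\omega,0,\dots,0):\omega\in\Omega\},\qquad I^{>k}=\{(0,\dots,0,\omega):\omega\in\Omega\}.
$$

Let $\mathcal E$ equal $1/4$ at $(\omega_0,0,\dots,0,\omega_0)$, where $\omega_0=(0,-)$, and vanish elsewhere. Then

$$
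U_k=\widetilde\Sigma:=\Sigma+\tfrac14e_{\omega_0}e_{\omega_0}^\top ,
$$

and $Y_k$ is $G_k$ with $\Sigma$ replaced by $\widetilde\Sigma$. The starred slices are unchanged.

**The parameter $a$.** We have $T^{\langle k\rangle}=A_k\Sigma B_k$, where $A_k$ has rows $G_1(i_1)\Sigma^{-1}\cdots G_k(i_k)\Sigma^{-1}$ and $B_k$ has columns $\Sigma^{-1}G_{k+1}(i_{k+1})\cdots\Sigma^{-1}G_N(i_N)$.

The sampled rows of $A_k$ form the identity. Its other nonzero rows are $x^\top\Sigma^{-1}$ and $k-1$ copies of the rows of $M\Sigma^{-1}$. Similarly, the nonzero columns of $B_k$ consist of the identity, $\Sigma^{-1}y$, and $N-k-1$ copies of $\Sigma^{-1}M$. All these entries have modulus at most $2\alpha$, so

$$
\|A_k\|^2,\ \|B_k\|^2\le1+4(N-1)\alpha^2r^2\le4N\alpha^2r^2 .
$$

Since $A_k=W_{(k)}W_{(k)}(I^{\le k},:)^{-1}$, and likewise for $B_k$, we have an $(r,a,1/4)$-instance.

To obtain an instance with exact measurements, regard $\widetilde{\mathcal T}$ as the unknown tensor. A best rank-$r$ approximation $Z$ of $\widetilde T^{\langle k\rangle}$ is within $1/4$ of it, and hence within $1/2$ of $T^{\langle k\rangle}$. As $\|\Sigma^{-1}\|=1$, the matrix $Z(I^{\le k},I^{>k})$ is invertible and $\|\Sigma Z(I^{\le k},I^{>k})^{-1}\|\le2$. Therefore

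$$
\|Z(:,I^{>k})Z(I^{\le k},I^{>k})^{-1}\|\le2\big(\|A_k\|+\tfrac12\big)\le a,
$$

and the same holds on the other side. The entries examined below are uncorrupted, so the lower bound applies to both instances.

**Filters that damp the top scale.** Let $\phi_1,\dots,\phi_{N-1}$ be filters. For a set $\beta$ of cuts, write $\phi_\beta=\prod_{k\in\beta}\phi_k$. The star-free entries of $\widehat{\mathcal T}$ form the matrix $\phi_{[N-1]}(\widetilde\Sigma)\widetilde\Sigma$. If $\phi_{[N-1]}(2^S)<1/2$, the diagonal entry at $(S-1,+)$ is wrong by at least $2^{S-1}$, and (6) follows. From now on assume

$$
\phi_{[N-1]}(2^S)\ge1/2 .\tag{10}
$$

**A formula for the starred entries.** Partition the cuts into consecutive intervals $\beta_j=\{k_{j-1},\dots,k_j-1\}$, where $1=k_0<\dots<k_n=N$. Let $\mathbf i$ have stars at positions $k_0,\dots,k_n$ and zeros elsewhere. Then $\mathcal T(\mathbf i)=0$, whereas

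$$
\widehat{\mathcal T}(\mathbf i)=x^\top D_1MD_2M\cdots MD_ny,\qquad D_j=\phi_{\beta_j}(\widetilde\Sigma)\widetilde\Sigma^{-1}.
$$

We have $q_s^\top D_jp_t=0$ for $s\ne t$, and $q_s^\top D_jp_s=2^{-s}g_j(s)$, where

$$
g_j(0)=\phi_{\beta_j}(2)-\tfrac45\phi_{\beta_j}(\tfrac54),\qquad g_j(s)=\phi_{\beta_j}(2^{s+1})-\phi_{\beta_j}(2^s)\quad(s\ge1).
$$

These numbers are nonnegative because the filters are nondecreasing. Expanding the product gives

$$
\widehat{\mathcal T}(\mathbf i)=\alpha^{n+1}\sum_{s_1,\dots,s_n}2^{v(s)}\prod_{j=1}^ng_j(s_j),\qquad
v(s)=s_1+s_n+\sum_{j<n}\min(s_j,s_{j+1})-\sum_{j\le n}s_j .\tag{11}
$$

If $s$ is a valley with its turning point at $j_0$, then

$$
s_1+s_n+\sum_{j<n}\min(s_j,s_{j+1})=\sum_{j\le j_0}s_j+\sum_{j\ge j_0}s_j,
$$

so $v(s)=s_{j_0}\ge0$.

**The scale destroyed by a filter.** Put $\delta=1/(2NS)$. Let $t_k$ be the largest $s\in[S-1]$ with $\phi_k(2^s)\le(1-\delta)\phi_k(2^{s+1})$, and let $t_k=0$ if there is none. Since $t_k$ depends only on $\phi_k$, these numbers take at most $m$ values.

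Choose the partition by Lemma 1, and let $s_j=\max_{k\in\beta_j}t_k$. By the definition of $t_k$, assumption (10) and Bernoulli's inequality,

$$
\phi_{\beta_j}(2^{s_j+1})\ge(1-\delta)^{NS}\phi_{\beta_j}(2^S)\ge\tfrac14 .
$$

If $s_j\ge1$, one filter in $\beta_j$ drops by the factor $1-\delta$ at this scale and the others are monotone. Hence $g_j(s_j)\ge\delta/4$. If $s_j=0$, then $g_j(0)\ge\phi_{\beta_j}(2)/5\ge1/20$. In both cases,

$$
g_j(s_j)\ge\gamma:=\frac1{4Nr}.
$$

For thresholds, the filters take only the values $0$ and $1$. The same argument then gives $g_j(s_j)\ge\gamma:=1/5$.

In each case $\gamma\alpha=a/\rho\ge1$. Keeping the single term $(s_1,\dots,s_n)$ in (11), and using $n\ge h(N,m)$, we obtain

$$
\widehat{\mathcal T}(\mathbf i)-\mathcal T(\mathbf i)\ge\alpha(\gamma\alpha)^n\ge(a/\rho)^{h(N,m)+1}.
$$

This proves (6). ∎

## Appendix C. Proof of Theorem 4

**Part (i).** Fix a cut, and write $X=\widetilde T^{\langle k\rangle}$, $U=U_k$, $A=X(:,I^{>k})U^{-1}$ and $B=U^{-1}X(I^{\le k},:)$. By Cramer's rule and maximality of the volume, $A$ and $B$ have entries of modulus at most $1$.

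A maximum-volume cross has entrywise error at most $(r+1)^2$ times that of any rank-$r$ matrix ([13]; see also [3, eq. (4)]). Thus $\|X-AUB\|_{\max}\le4r^2\xi$.

Use (3) with these $A$ and $B$. If $\|D_i\|_{\max}\le e_i$, the Cauchy–Schwarz inequality bounds each entry of (3) by

$$
4r^2\xi+r\tau+re_2+re_1+re_1e_2/\tau .
$$

This is at most $5re_1$ when $4r\xi\le\tau=e_2\le e_1$. Now repeat the induction of Appendix A, with $e[p,q]$ the entrywise distance, $\theta=5r$, $g_0=4r\xi$ and $\tau_k=g_{\ell(k)}$. The final error is at most $4r\xi(5r)^{h(N,m)}$.

**Part (ii): the error.** Write $r=2SQ$. Let $u\in\mathbb R^Q$ have all entries $Q^{-1/2}$, and let $\Pi=uu^\top$. Take $\Sigma,M,x,y$ from Appendix B, with $S$ scales and $\alpha=Q/(4S)\ge5$. Build the tensor and its interpolation sets in the same way, over $\Omega\times[Q]$, from

$$
\Sigma'=\Sigma\otimes\Pi+Q\,\mathrm{Id}\otimes(\mathrm{Id}-\Pi),\qquad M'=M\otimes\Pi,\qquad x'=\frac{x\otimes u}{\sqrt Q},\qquad y'=\frac{y\otimes u}{\sqrt Q}.
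$$

Let $w=e_{\omega_0}\otimes u$, and let $\mathcal E$ add $\frac14ww^\top$ to the matrix of star-free entries. Then $\xi=1/(4Q)$, which suffices by scaling, and

$$
U_k=U:=\widetilde\Sigma\otimes\Pi+Q\,\mathrm{Id}\otimes(\mathrm{Id}-\Pi),\qquad\|U^{-1}\|_{\max}\le2/Q .
$$

On the invariant subspace $\mathbb R^{2S}\otimes u$, all matrices act as in Appendix B. If (10) holds, the starred entry found there is divided by $Q$, so it is at least $(\alpha/5)^{h(N,m)+1}/Q$.

If (10) fails, the star-free error matrix has quadratic form at least $2^{S-1}$ at $e_{S-1,+}\otimes u$. This vector has $\ell_1$ norm $\sqrt Q$, so some entry of the error has modulus at least $2^{S-1}/Q$. Since $\alpha/5=r/(40S^2)$, the stated bound holds in both cases.

**Part (ii): maximality of the volume.** List the sampled rows and columns first. Let $A$ be the unsampled rows of $A_k$ and $B$ the unsampled columns of $B_k$, formed from the primed matrices. Their entries have modulus at most $2\alpha/Q=1/(2S)$. The rows of $A$ lie in the span of the vectors $q_s^\top\Sigma^{-1}\otimes u^\top$, and the columns of $B$ in the span of the vectors $\Sigma^{-1}p_s\otimes u$. Both therefore have rank at most $S$.

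Put $\bar A=A(\mathrm{Id}-\frac15ww^\top)$ and $\bar B=(\mathrm{Id}-\frac15ww^\top)B$. This multiplies some entries by $4/5$ and leaves the others unchanged. Since $\Sigma'w=w$,

$$
\widetilde T^{\langle k\rangle}=\begin{bmatrix}U&\Sigma'B\\A\Sigma'&A\Sigma'B\end{bmatrix}
=\begin{bmatrix}\mathrm{Id}\\\bar A\end{bmatrix}U\begin{bmatrix}\mathrm{Id}&\bar B\end{bmatrix}+\frac15\begin{bmatrix}0\\Aw\end{bmatrix}\begin{bmatrix}0&w^\top B\end{bmatrix}.
$$

Restricting these factors, any $r\times r$ submatrix has the form $LUH+\frac15fg^\top$. Its determinant divided by $\det U$ is

$$
\det L\,\det H+\tfrac15\,g^\top\operatorname{adj}(H)\,U^{-1}\operatorname{adj}(L)f .\tag{12}
$$

Suppose the submatrix uses $j$ unsampled rows. If $j=0$, then $|\det L|=1$ and $f=0$.

Let $j\ge1$. Up to sign, $\det L$ is a $j\times j$ minor of $\bar A$. It vanishes if $j>S$, and otherwise has modulus at most $j!\,(2S)^{-j}\le2^{-j}$.

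The $i$-th entry of $\operatorname{adj}(L)f$ is the determinant of $L$ with column $i$ replaced by $f$. It vanishes if the $i$-th sampled row is retained. For the other $j$ values of $i$ it is, up to sign, a $j\times j$ minor of $[\bar A,\ Aw]$. That matrix has rank at most $S$, and its last column has entries of modulus at most $\sqrt Q/(2S)$. Hence

$$
|\det L|\le\tfrac12,\qquad\|\operatorname{adj}(L)f\|_1\le j2^{-j}\sqrt Q\le\tfrac12\sqrt Q .
$$

The same estimates hold for the columns. Thus (12) has modulus at most $\frac12$ if only the rows or only the columns are changed. If both are changed, it has modulus at most $\frac14+\frac15\cdot\frac Q4\cdot\frac2Q<\frac12$. So $U$ is the unique submatrix of maximum volume. ∎

## Appendix D. Proof of Theorem 5

For a matrix $L$ with rows indexed by $(i_1,\dots,i_{k-1})$ and columns by $I^{\le k-1}$, let $L\circ Y_k$ be the matrix with rows $L(i_1\cdots i_{k-1},:)Y_k(i_k)$. With $L_0=1$, consider

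$$
\Phi(L_1,\dots,L_{N-1})=\sum_{k=1}^{N-1}\Big(\|L_kU_k-L_{k-1}\circ Y_k\|_F^2+\lambda^2\|L_k\|_F^2\Big).
$$

Here $L_k$ ranges over all matrices of size $d_1\cdots d_k\times|I^{\le k}|$. No TT structure is imposed.

**The partial products of (4) minimize $\Phi$.** Let $\Psi_k(L)$ be $\lambda^2\|L\|_F^2$ plus the minimum of the summands with index greater than $k$, given $L_k=L$. We claim that $\Psi_k(L)=\operatorname{tr}(LP_kL^\top)$ with $P_k\succeq\lambda^2\mathrm{Id}$. This holds for $k=N-1$.

Assume it holds for $k$, and put $C=L_{k-1}\circ Y_k$. The strictly convex function

$$
L\mapsto\|LU_k-C\|_F^2+\operatorname{tr}(LP_kL^\top)
$$

is minimized at $L=CK_k$. Its minimum is

$$
\operatorname{tr}\big(C(\mathrm{Id}-K_kU_k)C^\top\big)=\operatorname{tr}\big(L_{k-1}(P_{k-1}-\lambda^2\mathrm{Id})L_{k-1}^\top\big).
$$

Since $\mathrm{Id}-K_kU_k=(\mathrm{Id}+U_k^\top P_k^{-1}U_k)^{-1}\succ0$, the claim follows for $k-1$. The minimizer of $\Phi$ is therefore $L_k=(L_{k-1}\circ Y_k)K_k$, whose rows are $Y_1(i_1)K_1\cdots Y_k(i_k)K_k$. From now on $L_k$ denotes this minimizer.

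**The minimum is small.** Let $A_k,B_k$ be the matrices in (2) for $X=\widetilde T^{\langle k\rangle}$ and $Z=T_{r_k}^{\langle k\rangle}$, and let $A_0=1$. By (2) at cuts $k$ and $k-1$ respectively, both $A_kU_k$ and $A_{k-1}\circ Y_k$ are within $a\epsilon$ of $\widetilde T^{\langle k\rangle}(:,I^{>k})$. For $k=1$ the latter is exact. Hence

$$
\min\Phi\le\Phi(A_1,\dots,A_{N-1})\le(N-1)\,a^2(4\epsilon^2+r\lambda^2).\tag{13}
$$

**Error bound for the entire tensor.** Let $\mathcal H_k$ be the tensor whose $k$-th unfolding is $L_k\widetilde T^{\langle k\rangle}(I^{\le k},:)$. Then $\mathcal H_0=\widetilde{\mathcal T}$ and $\mathcal H_{N-1}=\widehat{\mathcal T}$. By (2),

$$
\widetilde T^{\langle k\rangle}=\widetilde T^{\langle k\rangle}(:,I^{>k})B_k+F_k,\qquad\|F_k\|_F\le a\epsilon .
$$

Put $\Delta_k=L_kU_k-L_{k-1}\circ Y_k$. The $k$-th unfolding of $\mathcal H_k-\mathcal H_{k-1}$ equals

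$$
\Delta_kB_k+L_kF_k(I^{\le k},:)-(L_{k-1}\otimes\mathrm{Id})\,F_k(I^{\le k-1}\times[d_k],:).
$$

Sum over $k$, and then use the Cauchy–Schwarz inequality and (13):

$$
\begin{aligned}
\|\widetilde{\mathcal T}-\widehat{\mathcal T}\|_F
&\le a\epsilon+a\sum_{k=1}^{N-1}\big(\|\Delta_k\|_F+2\epsilon\|L_k\|_F\big)\\
&\le a\epsilon+(N-1)\,a^2\sqrt{(1+4\epsilon^2/\lambda^2)(4\epsilon^2+r\lambda^2)} .
\end{aligned}
$$

The square root is at least $2\epsilon$, and $a\epsilon+\|\mathcal E\|_F\le2a^2\epsilon$. This proves the first bound. For $\lambda^2=4\epsilon^2/\sqrt r$, the square root equals $2(1+\sqrt r)\epsilon$, which gives (8). ∎

## Appendix E. Proof of Theorem 6

We construct two instances with $\mathcal E=0$ and identical samples. All indices range over $\{0,1,2\}$, and multi-indices are written as words. The interpolation sets are

$$
I^{\le k}=\{0^{k-1}j:j=0,1,2\},\qquad I^{>k}=\{j\,2^{N-k-1}:j=0,1,2\}.
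$$

Every sampled word contains at most three ones.

Let $\alpha=a/\sqrt2$, $w_0=w_N=\alpha$, and $w_p=1$ for $0<p<N$. For $\delta\ge0$, let $\mathcal X_\delta$ be supported on the words $0^p1^{q-p}2^{N-q}$ with $0\le p\le q\le N$, where it takes the values

$$
X_\delta(p,p)=N\alpha,\qquad X_\delta(p,q)=w_pw_q(1+\delta)^{n(p,q)}\quad(p<q).
$$

Here $n(p,q)$ counts the ones in positions $4,\dots,N-3$. Let $\mathcal T_\delta$ agree with $\mathcal X_0$ on the words with at most three ones, and with $\mathcal X_\delta$ elsewhere. Then $\mathcal T_\delta$ and $\mathcal T_0=\mathcal X_0$ have the same samples.

**Distance to rank three.** In the $k$-th unfolding of $\mathcal X_\delta$, the entries with $p\ge k$ lie in one row, and those with $q\le k$ lie in one column. The entries with $p<k<q$ form a matrix of rank one. The rank is therefore at most three, even after arbitrary changes to that row and column.

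Among the entries with $p<k<q$, at most three differ between $\mathcal T_\delta$ and $\mathcal X_\delta$. Each of them has $0<p<q<N$, since otherwise $n(p,q)=0$. For $\delta\le1/10$, the distance from $T_\delta^{\langle k\rangle}$ to rank three is thus at most $\sqrt3\,((1+\delta)^3-1)\le6\delta$.

**The parameter $a$.** The column space of $T_0^{\langle k\rangle}$ has the basis

$$
f_0=e_{0^k},\qquad f_1=\sum_{p<k}w_p\,e_{0^p1^{k-p}},\qquad f_2=\sum_{p\le q<k}X_0(p,q)\,e_{0^p1^{q-p}2^{k-q}} .
$$

These vectors have disjoint supports, so

$$
\|W_{(k)}(I^{\le k},:)^{-1}\|^2=\max_j\frac{\|f_j\|^2}{f_j(0^{k-1}j)^2}\le\max\{\alpha^2+k-1,\ k+1\}<\alpha^2+N\le a^2 .
$$

Reversing the words and exchanging $0$ with $2$ gives the same bound for $V_{(k)}$. Each unfolding of $\mathcal T_0$ has rank exactly three, so the three-dimensional leading singular subspaces of $T_\delta^{\langle k\rangle}$ are continuous at $\delta=0$. For small $\delta>0$, both $\mathcal T_0$ and $\mathcal T_\delta$ are therefore $(3,a,6\delta)$-instances.

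**Separation.** At the word $1^N$, the two tensors differ by

$$
\alpha^2\big((1+\delta)^{N-6}-1\big)\ge(N-6)a^2\delta/2 .
$$

Multiply both by $\epsilon/(6\delta)$. This gives two $(3,a,\epsilon)$-instances with the same samples, at distance at least $(N-6)a^2\epsilon/12$. Any rule returns the same tensor for both, and so is wrong by at least half this distance on one of them. ∎
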